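\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}

\title{Sparse ERGMs with degree statistics via one Gaussian integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Mukherjee's theorem on the log
normalizing constant and the degree distribution of sparse Exponential Random
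Graph Models with degree statistics. The coefficientwise inequalities
$1+t\preceq e^t\preceq(1+t)e^{t^2/2}$ reduce the model to a one dimensional
Gaussian integral, so that no large deviation principle and no asymptotic
enumeration of graphs is needed. One argument covers both cases of the
theorem. It applies whenever the function $f$ defining the statistic satisfies
$\limsup_i f(i)/(i\log i)<1/2$, and the constant $1/2$ cannot be increased.
\end{abstract}

\section{Introduction}

Exponential Random Graph Models (ERGMs) are a standard way to describe
dependence between the ties of a social network. Many natural choices of
sufficient statistic make them degenerate, with typical samples that are nearly
empty or nearly complete \cite{H}. Statistics such as the geometrically
weighted degree and the alternating $k$-star were proposed in \cite{SPRH} as a
remedy. Mukherjee \cite{M} explained their success on sparse graphs. For
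statistics of the form $\sum_jf(d_j)$, where the $d_j$ are the degrees, his main
theorem identifies the limits of the scaled log normalizing constant and of the
empirical degree distribution.

The proof in \cite{M} rests on the large deviation principle for the degree
distribution of a sparse Erd\H os--R\'enyi graph \cite{BC,DM}. To handle
unbounded $f$ it also uses exponential approximation, Varadhan's lemma, the FKG
inequality and the asymptotics of integer partitions. It then solves a
variational problem over probability measures on the integers. The final answer,
however, is a maximum over one real variable. It is natural to ask for a proof in
which that variable is present from the start. This paper gives one, in which the
variable is the value of a Gaussian.

\subsection{Outline of the paper}

Section \ref{sec:model} fixes the notation. Section \ref{sec:main} states the
results and relates the method to earlier work, and Section \ref{sec:examples}
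illustrates them. The whole proof is in Section \ref{sec:proofs}. It uses two
lemmas, one about power series and one about functions of a real variable. The
results are deduced from them in Section \ref{sec:thmproof}, and the lemmas are
proved in Section \ref{sec:lemproof}.

\subsection{The model}\label{sec:model}

\begin{defn}
Write $\N_0=\{0,1,2,\dots\}$, and let $\cG_n$ be the set of simple graphs with
vertex set $\{1,\dots,n\}$. A graph $G\in\cG_n$ has $E(G)$ edges, degree sequence
$\bd(G)=(d_1(G),\dots,d_n(G))$, and empirical degree distribution
$\mu_n^G:=\frac1n\sum_j\delta_{d_j(G)}$. For a probability measure $\mu$ on $\N_0$
put $\mu[\psi]:=\sum_i\mu(i)\psi(i)$. Given $f:\N_0\to\R$ and $0<\beta<n$, the
model is the probability measure on $\cG_n$ given by
\begin{equation}\label{eq:model}
\Q_{n,\beta,f}(G):=\Big(\frac\beta n\Big)^{E(G)}
\Big(1-\frac\beta n\Big)^{\binom n2-E(G)}
\exp\Big\{\sum_{j=1}^nf(d_j(G))-Z_n(\beta,f)\Big\}.
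\end{equation}
\end{defn}

Adding a constant to $f$ does not change the measure, so we take $f(0)=0$
throughout, as in \cite{M}. Our only other assumption is the one sided growth
condition
\begin{equation}\label{eq:growth}
\limsup_{i\to\infty}\frac{f(i)}{i\log i}<\frac12 .
\end{equation}

\subsection{Statement of main results}\label{sec:main}

The limits are described by the following objects.

\begin{defn}\label{def:J}
Let
\[
F(u):=\sum_{i=0}^\infty e^{f(i)}\frac{u^i}{i!}.
\]
Under \eqref{eq:growth} this is an entire function, by Lemma
\ref{lem:calculus}(a). For $u\ge0$ let $\sigma_u$ be the probability measure on
$\N_0$ with $\sigma_u(i):=e^{f(i)}u^i/(i!\,F(u))$, and let $m(u)=uF'(u)/F(u)$ be its
mean. With the convention $0\log0=0$, set
\begin{align*}
\Psi(u)&:=\log F(u)-m(u)\log u+\frac{m(u)}2\log(\beta m(u))-\frac{m(u)+\beta}2,\\
\Phi(u)&:=\log F(u)-\frac{u^2}{2\beta}-\frac\beta2 .
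\end{align*}
Finally, let $J(\beta,f):=\sup_{u\ge0}\Psi(u)$. This is the constant of
\cite[Definition 1.3]{M}.
\end{defn}

\begin{thm}\label{thm:main}
Fix $\beta>0$ and a function $f$ satisfying \eqref{eq:growth}.
\begin{enumerate}
\item[(a)] We have
\[
\lim_{n\to\infty}\frac1nZ_n(\beta,f)=J(\beta,f)=\max_{u\ge0}\Phi(u).
\]
\item[(b)] The maximizers of $\Psi$ form a nonempty finite set
$\{u_1,\dots,u_k\}\subset(0,\infty)$, and $u_l^2=\beta m(u_l)$ for each $l$. If
$\psi:\N_0\to\R$ satisfies $|\psi(i)|=O(i\log i)$ as $i\to\infty$, then for every
$\varepsilon>0$
\[
\limsup_{n\to\infty}\frac1n\log\Q_{n,\beta,f}
\Big(\min_{1\le l\le k}\big|\mu_n^G[\psi]-\sigma_{u_l}[\psi]\big|\ge\varepsilon\Big)<0 .
\]
In particular the minimum tends to $0$ in probability.
\end{enumerate}
\end{thm}

\begin{remark}
Theorem 1.4 of \cite{M} assumes that either (i) $|f(i)|=o(i\log i)$ or (ii) $f$
is non-increasing, and it takes $|\psi(i)|=o(i\log i)$. In both cases the left
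side of \eqref{eq:growth} is at most $0$, so Theorem \ref{thm:main} contains that
theorem in full. It also confirms the suggestion, made just after that theorem,
that $\limsup_if(i)/(i\log i)=0$ might be enough.

The constant $1/2$ cannot be increased. The complete graph alone gives
\[
\frac1nZ_n(\beta,f)\ge f(n-1)-\frac{n-1}2\log\frac n\beta,
\]
which is unbounded above if the left side of \eqref{eq:growth} exceeds $1/2$.
\end{remark}

When the increments of $f$ are bounded above, the proof also determines
$Z_n(\beta,f)$ up to an explicit bounded error.

\begin{cor}\label{cor:finite}
Suppose $f(i+1)-f(i)\le\log C$ for all $i$. For $n>\beta$ put
$x=\beta/(n-\beta)$ and $\lambda=C^2nx/2$, and let $Y$ be a centered Gaussian with
variance $x$. Then
\[
0\le\binom n2\log\Big(1-\frac\beta n\Big)+\log\E\big[F(Y)^n\big]-Z_n(\beta,f)
\le\lambda+\lambda^2 .
\]
\end{cor}

\begin{remark}\label{rem:credit}
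Several ingredients of the proof are known. For \emph{multigraphs} with degree
weights, Dorogovtsev, Mendes and Samukhin \cite[Eq.~(24)]{DMS}, building on
\cite{BCK}, wrote the partition function as the Gaussian integral
$\E[F(Y)^n]$. They evaluated it by a saddle point calculation, and noted that it
diverges when the weights outgrow $\sqrt{i!}$, which corresponds to the constant
$1/2$ above.

The closest rigorous work besides \cite{M} is that of Grimmett and Janson
\cite{GJ}, who treat degree weights in $\{0,1\}$ by means of multigraphs and the
configuration model. For those weights they obtain the exponential rate and
exponential concentration. They also show that $\Phi$ and $\Psi$ have the same
maximizers \cite[Theorem 4.3]{GJ}. Analyticity is used to prove finiteness of
the set of maximizers in both \cite{GJ} and \cite{M}, and a cutoff on the degrees
appears in case (ii) of \cite{M}. The two-star case $f(i)=-b\binom i2$ is studied
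by methods of statistical physics in \cite{AE,AC}, and rigorously, with finer
results on fluctuations, in \cite{LLL}.

Part (a) of Lemma \ref{lem:compare} below is the classical pairing bound on the
number of graphs with given degrees, which is also used in \cite{M}. The step we
have not seen elsewhere is the proof of part (b) by comparing coefficients. Its
constant has the same form as the limiting probability
$e^{-\lambda-\lambda^2}$ that a random pairing is simple \cite{BeC,B}, but no
Poisson approximation or switching is involved. None of the results cited in this
remark is assumed below.
\end{remark}

\subsection{Scope for future work}

The case of equality in \eqref{eq:growth} is not treated here. The Gaussian
integral may then diverge, and lower order terms of $f$ have to be taken into
account. The method also relies on the weight of a graph being a product of
functions of single degrees, so statistics involving triangles would need a
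further idea.

\section{Some examples}\label{sec:examples}

The first example is from \cite{M}. The other two satisfy neither (i) nor (ii).

\subsection{Sparse penalty model}

Giving the number of isolated vertices the coefficient $\theta$ amounts to taking
$f(i)=-\theta1_{i\ge1}$. Then
\[
J(\beta,f)=\max_{u\ge0}\Big\{\log\big(1+e^{-\theta}(e^u-1)\big)-\frac{u^2}{2\beta}\Big\}-\frac\beta2,
\]
and Corollary \ref{cor:finite} holds with $C=\max(1,e^{-\theta})$. At $\theta=0$
we get $\Phi(u)=-(u-\beta)^2/(2\beta)$. This recovers $J=0$ and the
Poisson$(\beta)$ degree law of the Erd\H os--R\'enyi graph.

\subsection{Competing stars}

Let $f(i)=\theta_2\binom i2-\theta_3\binom i3$ with $\theta_2,\theta_3>0$, so that
two-stars are rewarded and three-stars are penalized. Both $f$ and its
increments are bounded above, so Theorem \ref{thm:main} and Corollary
\ref{cor:finite} apply. Taking $\psi(i)=i$ shows that $E(G)$ is of order $n$ with
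high probability, however small the fixed penalty $\theta_3$ is.

\subsection{Factorial weights}

Let $f(i)=\theta\log i!$ with $0<\theta<1/2$. Theorem \ref{thm:main} applies with
$\sigma_u(i)\propto u^i/(i!)^{1-\theta}$, a Conway--Maxwell--Poisson law whose tail
is heavier than that of any Poisson law.

\section{Proofs of main results}\label{sec:proofs}

The main tool is a comparison between two arrays indexed by degree sequences.

\begin{defn}\label{def:pq}
For $n>\beta$ put $x:=\beta/(n-\beta)$, and let $Y$ be a centered Gaussian with
variance $x$. For $\bd\in\N_0^n$ define
\[
p(\bd):=\sum_{G\in\cG_n:\ \bd(G)=\bd}x^{E(G)},\qquad
q(\bd):=\E\prod_{j=1}^n\frac{Y^{d_j}}{d_j!}.
\]
\end{defn}

From now on we abbreviate $\Q_{n,\beta,f}$, $Z_n(\beta,f)$ and $J(\beta,f)$ to
$\Q_n$, $Z_n$ and $J$. With $a_n:=(1-\beta/n)^{\binom n2}=e^{-n\beta/2+O(1)}$,
definition \eqref{eq:model} says that for every $A\subset\N_0^n$
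\begin{equation}\label{eq:exact}
e^{Z_n}\,\Q_n(\bd(G)\in A)=a_n\sum_{\bd\in A}p(\bd)\prod_{j=1}^ne^{f(d_j)}.
\end{equation}
The first lemma lets us replace $p$ by $q$ in this formula. The summand is then
a product over vertices for each fixed value of $Y$.

\begin{lem}\label{lem:compare}
\leavevmode
\begin{enumerate}
\item[(a)] $p(\bd)\le q(\bd)$ for every $\bd\in\N_0^n$.
\item[(b)] Let $C>0$, and let $w_0,w_1,\ldots\ge0$ satisfy $w_{i+1}\le Cw_i$ for
all $i$. With $w(\bd):=\prod_jw_{d_j}$ and $\lambda:=C^2nx/2$,
\[
\sum_{\bd}q(\bd)w(\bd)\le e^{\lambda+\lambda^2}\sum_{\bd}p(\bd)w(\bd).
\]
\end{enumerate}
\end{lem}

The second lemma collects what we need about the functions of Definition
\ref{def:J}.

\begin{lem}\label{lem:calculus}
Assume \eqref{eq:growth}.
\begin{enumerate}
\item[(a)] $F$ is entire, and $\log F(u)=o(u^2)$ as $u\to+\infty$.
\item[(b)] On $[0,\infty)$ the functions $\Phi$ and $\Psi$ attain the same maximum
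$J$, at the same points. These points are positive, finite in number, and satisfy
$u^2=\beta m(u)$.
\end{enumerate}
\end{lem}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:finite}}
\label{sec:thmproof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The identity $J=\max\Phi$ and the claims about $u_1,\dots,u_k$ are Lemma
\ref{lem:calculus}(b).

\medskip\noindent
(a) \emph{Upper bound.} Lemma \ref{lem:compare}(a) gives
$p(\bd)\le\E\prod_j(|Y|^{d_j}/d_j!)$. Insert this in \eqref{eq:exact} and use
$e^{f(i)}u^i/i!=F(u)\sigma_u(i)$ to get
\[
e^{Z_n}\,\Q_n(\bd(G)\in A)\le a_n\,\E\big[F(|Y|)^n\,\sigma_{|Y|}^{\otimes n}(A)\big].
\]
The density of $|Y|$ is $\sqrt{2/(\pi x)}\,e^{-nu^2/(2\beta)+u^2/2}$. Put
$\gamma:=\beta+1$ and take $n>\gamma$. The last bound then reads
\begin{equation}\label{eq:mixture}
e^{Z_n}\,\Q_n(\bd(G)\in A)\le
c_n\int_0^\infty e^{(n-\gamma)\Phi(u)}\,\sigma_u^{\otimes n}(A)\,\nu(du),
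\end{equation}
where
\[
c_n:=a_ne^{n\beta/2}\sqrt{2/(\pi x)}=e^{o(n)},\qquad
\nu(du):=e^{\gamma\Phi(u)+u^2/2}\,du .
\]
The measure $\nu$ does not depend on $n$. It is finite, because
$\gamma\Phi(u)+u^2/2=-u^2/(2\beta)+o(u^2)$ by Lemma \ref{lem:calculus}(a). Taking
$A=\N_0^n$ and using $\Phi\le J$ gives $\limsup_nZ_n/n\le J$.

\medskip\noindent
\emph{Lower bound.} Fix $u>0$ and an integer $K\ge1$. Let
$w_i:=e^{f(i)}1_{i\le K}$ and $F_K(y):=\sum_{i\le K}w_iy^i/i!$. Lemma
\ref{lem:compare}(b) applies with $C=\max_{i<K}e^{f(i+1)-f(i)}$, and $\lambda$
stays bounded as $n\to\infty$ because $nx\to\beta$. So \eqref{eq:exact} with
$A=\{0,\dots,K\}^n$ gives
\begin{equation}\label{eq:lower}
e^{Z_n}\ge a_n\sum_\bd p(\bd)w(\bd)
\ge a_ne^{-\lambda-\lambda^2}\sum_\bd q(\bd)w(\bd)
=a_ne^{-\lambda-\lambda^2}\,\E\big[F_K(Y)^n\big].
\end{equation}

Since $F_K$ can be negative on the negative axis, we symmetrize. The polynomial
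$H(y):=F_K(y)^n+F_K(-y)^n$ has nonnegative coefficients, so it is nonnegative and
non-decreasing on $[0,\infty)$. Moreover $H(u)\ge F_K(u)^{n-1}$. To see this, write
$F_\pm=F_K(\pm u)$, and note that $F_+\ge1$, $|F_-|\le F_+$ and $F_++F_-\ge2$. If
$F_-\ge0$ then $H(u)\ge F_+^n$, and if $F_-<0$ then $H(u)\ge F_+^{n-1}(F_++F_-)$. By
the symmetry of $Y$,
\[
\E\big[F_K(Y)^n\big]=\E\big[H(Y)1_{Y>0}\big]\ge F_K(u)^{n-1}\,\P(Y\ge u).
\]
The Gaussian tail is $\P(Y\ge u)=e^{-nu^2/(2\beta)+o(n)}$, so \eqref{eq:lower}
yields
\[
\liminf_{n\to\infty}\frac{Z_n}n\ge\log F_K(u)-\frac{u^2}{2\beta}-\frac\beta2 .
\]
As $K\to\infty$ the right side tends to $\Phi(u)$. Choosing $u=u_1$ completes the
proof of (a).

\medskip\noindent
(b) We may assume $\psi(0)=0$. For some $t_0>0$ the function $f+t_0|\psi|$ still
satisfies \eqref{eq:growth}. By Lemma \ref{lem:calculus}(a) for this function and
dominated convergence, $\sigma_u[e^{t\psi}]$ is finite and continuous in $u\ge0$
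whenever $|t|\le t_0$. Put $\psi_l:=\psi-\sigma_{u_l}[\psi]$. The event to be
bounded is $\{\bd(G)\in A\}$, where
\[
A:=\Big\{\bd\in\N_0^n:\Big|\sum_{j=1}^n\psi_l(d_j)\Big|\ge n\varepsilon
\text{ for all }1\le l\le k\Big\}.
\]
For each $l$ and $0<t\le t_0$, Markov's inequality gives
\[
\sigma_u^{\otimes n}(A)\le\big(e^{-t\varepsilon}\sigma_u[e^{t\psi_l}]\big)^n
+\big(e^{-t\varepsilon}\sigma_u[e^{-t\psi_l}]\big)^n .
\]
At $u=u_l$ both quantities in parentheses equal $1-t\varepsilon+o(t)$ as
$t\downarrow0$, since $\sigma_{u_l}[\psi_l]=0$. Fix $t$ so small that these $2k$
numbers are all less than $1$. By continuity in $u$ there are $\rho\in(0,1)$ and
an open set $U\subset(0,\infty)$ containing $u_1,\dots,u_k$, both independent of
$n$, such that $\sigma_u^{\otimes n}(A)\le2\rho^n$ for $u\in U$.

The function $\Phi$ is continuous, tends to $-\infty$, and has all its maximizers
in $U$. Hence $J':=\sup_{[0,\infty)\setminus U}\Phi<J$. Splitting the integral in
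\eqref{eq:mixture} between $U$ and its complement gives
\[
\Q_n(\bd(G)\in A)\le e^{-Z_n+o(n)}\big(\rho^ne^{nJ}+e^{nJ'}\big).
\]
By part (a), $Z_n=nJ+o(n)$. The limit superior in (b) is therefore at most
$\max(\log\rho,\,J'-J)<0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
Take $w_i=e^{f(i)}$. Then $w_i\le C^i$ and $\E e^{nC|Y|}<\infty$, so Fubini's
theorem gives $\sum_\bd q(\bd)w(\bd)=\E[F(Y)^n]$. By \eqref{eq:exact},
$e^{Z_n}=a_n\sum_\bd p(\bd)w(\bd)$. The two inequalities are now parts (a) and (b)
of Lemma \ref{lem:compare}.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:compare} and \ref{lem:calculus}}
\label{sec:lemproof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Write $\bz^\bd=\prod_jz_j^{d_j}$. The generating functions of $p$ and $q$ are
\begin{align*}
S(\bz)&:=\sum_\bd p(\bd)\bz^\bd=\prod_{j<j'}(1+xz_jz_{j'}),\\
M(\bz)&:=\sum_\bd q(\bd)\bz^\bd=\E e^{Y(z_1+\dots+z_n)}=e^{x(z_1+\dots+z_n)^2/2}
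=\prod_je^{xz_j^2/2}\prod_{j<j'}e^{xz_jz_{j'}} .
\end{align*}
Let $\preceq$ denote coefficientwise inequality of power series. Such inequalities
between series with nonnegative coefficients can be multiplied. We have
\[
1+t\ \preceq\ e^t\ \preceq\ (1+t)e^{t^2/2},
\]
because on the right both $t^{2i}$ and $t^{2i+1}$ have coefficient
$1/(2^ii!)\ge1/(2i)!$. Substituting $t=xz_jz_{j'}$ and multiplying over all pairs
gives
\[
S\preceq M\preceq SR,\qquad\text{where}\quad
R(\bz):=\exp\Big\{\frac x2\sum_jz_j^2+\frac{x^2}2\sum_{j<j'}z_j^2z_{j'}^2\Big\}.
\]
The first inequality is (a). For (b), write $R(\bz)=\sum_\bb r(\bb)\bz^\bb$, where
$r(\bb)\ge0$. The hypothesis on $w$ gives $w(\bd+\bb)\le C^{b_1+\dots+b_n}w(\bd)$,
so the second inequality yields
\[
\sum_\bd q(\bd)w(\bd)\le\sum_{\bd,\bb}p(\bd)\,r(\bb)\,w(\bd+\bb)
\le R(C,\dots,C)\sum_\bd p(\bd)w(\bd).
\]
Finally, $\log R(C,\dots,C)=nxC^2/2+n(n-1)x^2C^4/4\le\lambda+\lambda^2$.
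\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:calculus}]
(a) Since $i!\ge(i/e)^i$, condition \eqref{eq:growth} implies that
$(e^{f(i)}/\sqrt{i!})^{1/i}\to0$. So for every $\eta>0$ there is $B<\infty$ with
$e^{f(i)}\le B\eta^i\sqrt{i!}$ for all $i$. For $u\ge0$ it follows that
\[
1\le F(u)\le B\sum_{i=0}^\infty2^{-i}\sqrt{\frac{(4\eta^2u^2)^i}{i!}}
\le2Be^{2\eta^2u^2}.
\]
As $\eta$ is arbitrary, this proves (a).

\medskip\noindent
(b) By (a), $\Phi(u)\to-\infty$ as $u\to\infty$, while $\Phi'(0)=e^{f(1)}>0$. The
maximizers of $\Phi$ therefore form a nonempty compact subset of $(0,\infty)$.
This set is finite, because $\Phi$ is analytic and nonconstant on $(0,\infty)$.
Each maximizer satisfies $u^2=\beta m(u)$, because $\Phi'(u)=m(u)/u-u/\beta$.

Now take any $u>0$ and put $v:=\sqrt{\beta m(u)}$. The definitions and Jensen's
inequality give
\[
\Phi(v)-\Psi(u)=\log\frac{F(v)}{F(u)}-m(u)\log\frac vu
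=\log\sum_i\sigma_u(i)\Big(\frac vu\Big)^i-\sum_i\sigma_u(i)\,i\log\frac vu\ \ge\ 0 .
\]
Since $\sigma_u$ is not a point mass, equality holds exactly when $v=u$. Thus
$\Psi(u)\le\Phi(v)\le\max\Phi$, with equality throughout if and only if $v=u$ and
$u$ maximizes $\Phi$. By the previous paragraph, the second of these conditions
implies the first. Together with $\Psi(0)=\Phi(0)<\max\Phi$, this shows that $\Psi$
and $\Phi$ have the same maximum and the same maximizers.
\end{proof}

\end{document}
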